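# A short proof of honesty and adaptivity of confidence sets for a kink

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bengs and Holzmann (2019) constructed confidence rectangles for the location and size of a jump in the γ-th derivative of a regression function. Their main theorem states that these have asymptotically exact coverage and adaptive side lengths, uniformly over self-similar Hölder functions. We derive this theorem from a single linearization of the zero-crossing estimator, which holds for all bandwidths on one event and has a relative error. The only probabilistic theorems needed are Hoeffding's inequality and Lyapunov's central limit theorem, and the constant in Lepski's rule may be any positive number. We also show that a bound on the regression function, used tacitly in the original proof, cannot be omitted.

**Keywords and phrases:** Adaptive confidence sets, kink, Lepski's method, self-similarity, zero-crossing estimator.

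## 1. Introduction

Consider the observations

$$Y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $f^{(\gamma)}$ jumps by $\kappa_f\neq0$ at a point $\theta_f\in(0,1)$. The order $\gamma\ge1$ of this kink is known, but the smoothness $s\ge\gamma+1$ of the remaining part of $f$ is not. One seeks a confidence set for $(\theta_f,\kappa_f)$ that attains its level uniformly in $f$ (honesty) and shrinks at the rate appropriate to $s$ (adaptivity).

Goldenshluger et al. (2006) located a change point as the zero of a smoothed derivative, and Cheng and Raimondo (2008) developed kernel versions of this method for kinks. For pointwise inference, Low (1997) showed that honesty and adaptivity are incompatible over full Hölder classes. Picard and Tribouley (2000) and Giné and Nickl (2010) obtained adaptive intervals and bands by assuming a lower bound on the bias. Bengs and Holzmann (2019), henceforth BH, joined these two lines of work, using the bandwidth rule of Lepski (1990); see also Bengs (2018). The proof of their main result, Theorem 3.3, is the only one we know. It rests on more than twenty auxiliary statements, on chaining bounds, and on a theory of uniform weak convergence.

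We prove that theorem, for the same procedure, through five short lemmas. The central one says that on an event of probability tending to one, simultaneously for all candidate bandwidths $h$,

$$\hat\theta_h-\theta_f=-(1+o(1))\,\frac{h\,\hat\psi_h(\theta_f)}{\kappa_fK''(0)},\tag{1.2}$$

where $\hat\psi_h(\theta_f)$ is linear in the data. Since the error is relative, both upper and lower bounds pass from this linear statistic to the estimator, and no rate is needed for the $o(1)$. A crude bound on the noise therefore suffices, and the analysis of Lepski's rule reduces to the triangle inequality.

The ingredients have precedents. The expansion of the probe functional and the localization of its zero follow Goldenshluger et al. (2006), Cheng and Raimondo (2008) and BH. The mean value step behind (1.2) is familiar from Parzen (1962), and BH use it for a fixed bandwidth in their (6.3). Our noise bound combines integration by parts, as in Nadaraya (1965), with a bound on block sums, as in Davies and Kovac (2001). Handling random bandwidths through statements uniform in the bandwidth is the approach of Einmahl and Mason (2005). Trapping the selected bandwidth and then conditioning on it follows Giné and Nickl (2010). Our contribution is to let the pathwise formula (1.2) carry both the bandwidth selection and the limit law.

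Section 2 defines the estimators and Section 3 states the theorem. Section 4 compares the two arguments, and Section 5 contains the proof. Appendix A, which the proof does not use, shows that the theorem fails without a bound on $f$.

## 2. Kink estimation over Hölder classes

### 2.1. The function class

Let $\lfloor s\rfloor$ be the largest integer strictly below $s$. Let $\mathcal H^s(L)$ consist of all $r\in C^{\lfloor s\rfloor}[0,1]$ with $|r^{(\lfloor s\rfloor)}(x)-r^{(\lfloor s\rfloor)}(y)|\le L|x-y|^{s-\lfloor s\rfloor}$. Fix $a,L>0$, a compact interval $\Theta\subset(0,1)$ and numbers $\gamma+1\le\underline s<\overline s$.

**Definition 2.1.** *For $s\in[\underline s,\overline s]$, the class $\mathcal F_s$ consists of the functions*

$$f(x)=\kappa_f\frac{(x-\theta_f)_+^\gamma}{\gamma!}+r(x),\qquad\theta_f\in\Theta,\quad|\kappa_f|\ge a,\quad r\in\mathcal H^s(L).\tag{2.1}$$

This is Definition 2.1 of BH with the kink written as a separate summand.

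### 2.2. The estimator

**Assumption 1** (Errors). The $\varepsilon_i$ are i.i.d., with a law that may depend on $n$. They have mean zero and variance $\sigma^2>0$, and $P(|\varepsilon_1|>x)\le2\exp(-2x^2/\sigma_g^2)$ for a fixed $\sigma_g$ and all $x>0$.

**Assumption 2** (Kernel). The kernel $K\in C^{\gamma+4}[-1,1]$ satisfies:

1. $K^{(j)}(\pm1)=0$ for $1\le j\le\gamma+3$;
2. $K'$ is odd and $K''(0)\ne0$;
3. $\int_{-1}^1x^jK'(x)\,dx=0$ for $0\le j\le\lfloor\overline s\rfloor-\gamma$;
4. for some $0<q_*<q<1$, the function $K'$ is positive on $[-q,0)$ and has $-q_*$ as its only global maximizer.

These conditions follow from those in Theorem 3.3 of BH. We extend all derivatives of $K$ by zero and put $G=(-1)^\gamma K^{(\gamma+2)}$. Then $G$ and $G'$ are Lipschitz on $\mathbb R$. By conditions 1 and 3 and integration by parts, both are orthogonal to all polynomials of degree at most $\lfloor\overline s\rfloor$.

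Let $S_1$ and $S_2$ be the subsamples with odd and even indices, of sizes $n_1$ and $n_2$. After relabelling, either one has the form $Y_i=f(z_i)+\varepsilon_i$, $i=1,\dots,m$, where $m\in\{n_1,n_2\}$ and

$$(i-1)/m\le z_i\le i/m.\tag{2.2}$$

The probe functional and its estimate are

$$\psi_{h,f}(t)=\frac1{h^{\gamma+1}}\int_0^1f(x)\,G\Big(\frac{x-t}h\Big)dx,\qquad\hat\psi_h(t)=\frac1{mh^{\gamma+1}}\sum_{i=1}^mY_i\,G\Big(\frac{z_i-t}h\Big).$$

Take a minimizer and a maximizer of $\hat\psi_h$ on $[h,1-h]$. Let $\hat\theta_h$ be a zero of $\hat\psi_h$ between them, or their midpoint if there is no such zero. Any measurable choices based on the subsample are allowed. The size is estimated by

$$\hat\kappa_h=h\,\hat\psi_h'(\hat\theta_h)/K''(0).$$

These are the estimators of BH; the factor $(-1)^\gamma$ in $G$ only removes signs from the formulas. When the subsample $S_j$ matters, we write $\hat\theta_{h,j}$ and $\hat\kappa_{h,j}$.

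## 3. Adaptive confidence sets

**Definition 3.1.** *Fix $0<b_1<b_2$ and $k_0\in\mathbb N$. Let $\widetilde{\mathcal F}_s$ consist of those $f\in\mathcal F_s$ for which*

$$b_1h^{s-\gamma}\le|\psi_{h,f}(\theta_f)|\le b_2h^{s-\gamma}\qquad\text{for all }h=2^{-k},\ k\ge k_0.\tag{3.1}$$

*Put $\widetilde{\mathcal F}=\bigcup_{s\in[\underline s,\overline s]}\widetilde{\mathcal F}_s$ and $\widetilde{\mathcal F}(M)=\{f\in\widetilde{\mathcal F}:\|f\|_\infty\le M\}$. The exponent $s$ in (3.1) is determined by $f$ and is denoted by $s_f$.*

We write $\asymp$ when the ratio of the two sides is bounded away from zero and infinity. Let $H_n$ be the set of powers of two between two such powers

$$\underline h_n\asymp\Big(\frac{\log^2n}n\Big)^{1/(2\gamma+1)}\qquad\text{and}\qquad\overline h_n\asymp\Big(\frac{\log n}n\Big)^{1/(2\overline s+1)}.$$

With $\tau_h=\{\log n_2/(n_2h^{2\gamma-1})\}^{1/2}$, Lepski's rule selects

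$$\hat h=\max\big\{h\in H_n:\ |\hat\theta_{h,2}-\hat\theta_{g,2}|\le C_{\rm Lep}\,\tau_g\ \text{ for all }g\in H_n,\ g<h\big\}.\tag{3.2}$$

To undersmooth, choose $u_n,v_n\in\mathbb N$ with $2^{u_n}\asymp(\log n)^{1/(2\gamma-1)}$ and $2^{v_n}\asymp(\log n)^{1/(2\gamma+1)}$, and put $\hat g_1=2^{-u_n}\hat h$ and $\hat g_2=2^{-v_n}\hat h$.

Let $\hat\sigma$ be an estimate of $\sigma$ based on $S_1$ that is consistent uniformly over the class under consideration. Set

$$\hat w^{loc}=\frac{\hat\sigma\|G\|_2}{|K''(0)\,\hat\kappa_{\hat h,1}|\,(n_1\hat g_1^{2\gamma-1})^{1/2}},\qquad\hat w^{size}=\frac{\hat\sigma\|G'\|_2}{|K''(0)|\,(n_1\hat g_2^{2\gamma+1})^{1/2}}.$$

Define $c_\alpha$ by $P(|N(0,1)|\le c_\alpha)^2=1-\alpha$. The confidence rectangle is

$$C_n(\alpha)=\big[\hat\theta_{\hat g_1,1}\pm c_\alpha\hat w^{loc}\big]\times\big[\hat\kappa_{\hat g_2,1}\pm c_\alpha\hat w^{size}\big].$$

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and let $C_{\rm Lep}>0$ be arbitrary. For every $M<\infty$ and $\alpha\in(0,1)$,*

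$$\sup_{f\in\widetilde{\mathcal F}(M)}\big|P_f\big((\theta_f,\kappa_f)\in C_n(\alpha)\big)-(1-\alpha)\big|\to0.\tag{3.3}$$

*Moreover, for a constant $C$ not depending on $M$,*

$$\sup_{f\in\widetilde{\mathcal F}(M)}\Big[P_f\Big(\hat w^{loc}\ge C\Big(\frac{\log n}n\Big)^{\frac{s_f-\gamma+1}{2s_f+1}}\Big)+P_f\Big(\hat w^{size}\ge C\Big(\frac{\log n}n\Big)^{\frac{s_f-\gamma}{2s_f+1}}\Big)\Big]\to0.\tag{3.4}$$

The proof occupies Section 5.

**Remark** (Relation to the original statement). This is Theorem 3.3 of BH, where $C_{\rm Lep}$ is required to be sufficiently large. We have made three conventions explicit. The widths carry absolute values. The $L_2$-norms are taken over $[-1,1]$, as in the variance calculation of their Lemma 6.3. The extrema of $\hat\psi_h$ are sought in $[h,1-h]$, the range on which their Lemma 6.1 holds.

The bound $M$, which the procedure does not use, is absent from their statement. However, the proof of their Lemma 6.2 takes the product of $f$ and a kernel derivative to have a Lipschitz constant bounded over the class, and this presupposes such a bound. The next result, proved in Appendix A, shows that the statement is false if the bound is dropped.

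**Proposition 3.3.** *Let Assumptions 1 and 2 hold. Suppose that $\Theta\subset[2^{-k_0},1-2^{-k_0}]$ and that $\widetilde{\mathcal F}_s\ne\emptyset$ for some $s<\overline s$. Then for every $C_{\rm Lep}>0$ and $\alpha\in(0,1)$,*

$$\inf_{f\in\widetilde{\mathcal F}}P_f\big((\theta_f,\kappa_f)\in C_n(\alpha)\big)\to0.$$

## 4. Discussion

BH study the estimator twice. For the limit law, they center it at a zero of $\psi_{h,f}$ and bound additive remainders (their Section 6.4). For Lepski's rule, they derive exponential tail bounds from a separation lemma and chaining, and sum these over pairs of bandwidths (their Lemmas A.1–A.3 and A.7–A.9, and Appendix C). Here (1.2) serves both purposes, so neither the zero of $\psi_{h,f}$ nor a tail bound for $\hat\theta_h$ is needed. Uniformity in $f$ follows by arguing along sequences, which replaces their Appendix D.

Formula (1.2) also explains why $C_{\rm Lep}$ is arbitrary. The supremum of the noise over all locations, of order at most $\sqrt{\log n}$, affects only the factor $1+o(1)$. The threshold has to dominate only the noise at the single point $\theta_f$, whose maximum over $O(\log n)$ bandwidths is of smaller order. This slow growth of pointwise maxima over bandwidths is well known; see Armstrong and Kolesár (2018).

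## 5. Proofs

Throughout, $n$ is large, $s\in[\underline s,\overline s]$, and $f\in\mathcal F_s$ satisfies $\|f\|_\infty\le n^{1/4}$. This covers every fixed $M$ and is also used in Appendix A. Constants $c,C>0$ may change from line to line and do not depend on $M$. All constants, and all $O$- and $o$-bounds, are deterministic and uniform over such $f$ and $s$, over $h\in H_n$, and over the two subsamples.

Write $\theta=\theta_f$ and $\kappa=\kappa_f$, and put

$$\delta_h=(mh^{2\gamma+1})^{-1/2},\qquad Z_h(\xi)=(mh)^{-1/2}\sum_{i=1}^m\varepsilon_i\,G\Big(\frac{z_i-\theta}h-\xi\Big).$$

On the grid $H_n$ we have

$$h=o(1),\qquad\delta_h=O(1/\log n),\qquad mh\ge cn^{2/3}.\tag{5.1}$$

In particular, the interval $J_h=\{\xi:\theta+h\xi\in[h,1-h]\}$ contains $[-1,1]$. By (2.2), an interval of length $2h$ contains at most $3mh$ design points, and every Lipschitz function $\phi$ satisfies

$$\Big|\frac1m\sum_{i=1}^m\phi(z_i)-\int_0^1\phi\Big|\le\frac1m\int_0^1|\phi'|.\tag{5.2}$$

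### 5.1. Properties of the probe functional

**Lemma 5.1.** *We have $|\kappa|+\|f'\|_\infty\le C(1+\|f\|_\infty)$. Further,*

$$\hat\psi_h(\theta+h\xi)=\kappa K'(\xi)+B_h(\xi)+\delta_hZ_h(\xi),\qquad\xi\in J_h,\tag{5.3}$$

*where $B_h$ is nonrandom and*

$$\sup_{J_h}\big(|B_h|+|B_h'|\big)\le Ch^{s-\gamma}+o(\delta_h),\qquad B_h(0)=\psi_{h,f}(\theta)+o(\delta_h).\tag{5.4}$$

*Proof.* Let $T_t$ be the Taylor polynomial of degree $\lfloor s\rfloor$ at $t$ of the function $r$ in (2.1). Then $|(r-T_t)^{(j)}(x)|\le L|x-t|^{s-j}$ for $j=0,1$. On $[0,\min\Theta]$ we have $f=r$, and hence $|T_0|\le\|f\|_\infty+L$ there. Equivalence of norms on polynomials of bounded degree gives $\|r\|_\infty+\|r'\|_\infty\le C(1+\|f\|_\infty)$. The first claim follows, since $\kappa=\gamma!\,(f(1)-r(1))/(1-\theta)^\gamma$.

Identity (5.3) holds with $B_h(\xi)=E_f\hat\psi_h(\theta+h\xi)-\kappa K'(\xi)$. Let $\xi\in J_h$, $t=\theta+h\xi$ and $j\in\{0,1\}$. By (5.2) and the first claim,

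$$\partial_\xi^j\,E_f\hat\psi_h(\theta+h\xi)=\frac{(-1)^j}{h^\gamma}\int_{-1}^1f(t+hu)\,G^{(j)}(u)\,du+O\Big(\frac{n^{1/4}}{mh^{\gamma+1}}\Big).$$

The error is $O(\delta_hn^{1/4}(mh)^{-1/2})=o(\delta_h)$ by (5.1). Insert (2.1) into the integral. Since $G^{(j)}$ is orthogonal to $T_t(t+h\,\cdot)$, the summand $r$ contributes $O(h^{s-\gamma})$. After $\gamma$ integrations by parts, the kink contributes

$$(-1)^j\kappa\int\frac{(\xi+u)_+^\gamma}{\gamma!}\,G^{(j)}(u)\,du=(-1)^j\kappa\int_{-\xi}^\infty K^{(2+j)}(u)\,du=\kappa K^{(1+j)}(\xi),\tag{5.5}$$

because $K'$ is odd. This proves the first part of (5.4). For the second, take $j=0$ and $\xi=0$, and use $K'(0)=0$. □

We use Hoeffding's inequality in the following form (Vershynin, 2018, Theorem 2.6.3). Under Assumption 1 there is $c=c(\sigma_g)>0$ such that $P(|\sum_i\lambda_i\varepsilon_i|>x\|\lambda\|_2)\le2e^{-cx^2}$ for all $\lambda\in\mathbb R^m$ and $x>0$.

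**Lemma 5.2.** *There is an event $A_n=A_n(f)$ with $P_f(A_n)=1-o(1)$ on which, for both subsamples and all $h\in H_n$,*

$$\|Z_h\|_\infty+\|Z_h'\|_\infty\le C\sqrt{\log n},\qquad|Z_h(0)|\le(\log n)^{1/4}.$$

*Proof.* A subsample has at most $n^2$ blocks $I$ of consecutive indices. For $C$ large, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, all blocks satisfy $|\sum_{i\in I}\varepsilon_i|\le C\sqrt{|I|\log n}$. Put $y_i=(z_i-\theta)/h-\xi$. For $j=0,1$,

$$\sum_i\varepsilon_iG^{(j)}(y_i)=\int_{-1}^1G^{(j+1)}(u)\sum_{i:\,u\le y_i\le1}\varepsilon_i\;du.$$

The inner sum runs over a block of at most $3mh$ indices, which gives the first bound.

The squared coefficients of $Z_h(0)$ sum to at most $3\|G\|_\infty^2$, and $|H_n|=O(\log n)$. Hence the second bound fails with probability $O(\log n)\,e^{-c\sqrt{\log n}}=o(1)$. □

### 5.2. Linearization for all bandwidths

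Put $\hat\xi_h=(\hat\theta_h-\theta)/h$.

**Lemma 5.3.** *On $A_n$, for both subsamples and all $h\in H_n$, we have $\hat\xi_h=o(1)$, $\hat\kappa_h=\kappa(1+o(1))$, and*

$$-\kappa K''(0)\,\hat\xi_h=(1+o(1))\,\hat\psi_h(\theta)=(1+o(1))\big(B_h(0)+\delta_hZ_h(0)\big).\tag{5.6}$$

*Proof.* Let $\Psi(\xi)=\hat\psi_h(\theta+h\xi)/\kappa$. Lemmas 5.1 and 5.2, together with (5.1) and $|\kappa|\ge a$, give

$$\sup_{J_h}\big(|\Psi-K'|+|\Psi'-K''|\big)=O\big(h^{s-\gamma}+\delta_h\sqrt{\log n}\big)=o(1).$$

The function $K'$ is continuous and compactly supported. It attains its positive maximum only at $-q_*$ and its negative minimum only at $q_*$. Hence every maximizer of $\Psi$ on $J_h$ is $-q_*+o(1)$, every minimizer is $q_*+o(1)$, and $\Psi$ has opposite signs at these points. Division by $\kappa$ at most interchanges maximizers and minimizers. Thus $\hat\xi_h$ is a zero of $\Psi$ and lies in $[-q,q]$.

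It follows that $K'(\hat\xi_h)=o(1)$. The only zero of $K'$ in $[-q,q]$ is $0$, so $\hat\xi_h=o(1)$. Consequently $\Psi'=K''(0)(1+o(1))$ between $0$ and $\hat\xi_h$. This gives $\hat\kappa_h/\kappa=\Psi'(\hat\xi_h)/K''(0)=1+o(1)$. The mean value theorem gives $0=\Psi(0)+\hat\xi_hK''(0)(1+o(1))$, which is (5.6). □

### 5.3. Asymptotic normality

**Lemma 5.4.** *Let $f$, $s$ and $g_1,g_2\in H_n$ be nonrandom and depend on $n$, with $g_1/g_2\to0$ and $ng_2^{2s+1}\to0$. Then*

$$\Big(-\frac{\kappa K''(0)(\hat\theta_{g_1}-\theta)}{\sigma\|G\|_2\,g_1\delta_{g_1}},\ \frac{K''(0)(\hat\kappa_{g_2}-\kappa)}{\sigma\|G'\|_2\,\delta_{g_2}}\Big)\xrightarrow{d}N(0,I_2).$$

*Proof.* For $g\in\{g_1,g_2\}$ we have $g^{s-\gamma}/\delta_g=(mg^{2s+1})^{1/2}\to0$. By (5.4), both $B_g$ and $B_g'$ are $o(\delta_g)$. Since $Z_g(0)$ has bounded variance, (5.6) yields

$$-\kappa K''(0)\,\hat\xi_g/\delta_g=Z_g(0)+o_P(1).\tag{5.7}$$

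For the size, differentiating (5.3) gives

$$\frac{K''(0)(\hat\kappa_g-\kappa)}{\delta_g}=\frac{\kappa\big(K''(\hat\xi_g)-K''(0)\big)}{\delta_g}+o(1)+Z_g'(\hat\xi_g).$$

The first term on the right is $o_P(1)$, because $K'''(0)=0$, $\hat\xi_g=o_P(1)$, and $\kappa\hat\xi_g/\delta_g=O_P(1)$ by (5.7). For the last term, take nonrandom $\eta_n\to0$ with $|\hat\xi_g|\le\eta_n$ on $A_n$. Then

$$E\sup_{|\xi|\le\eta_n}|Z_g'(\xi)-Z_g'(0)|\le\int_{-\eta_n}^{\eta_n}E|Z_g''(\xi)|\,d\xi\le2\sqrt3\,\sigma\|G''\|_\infty\,\eta_n\to0.$$

Therefore $K''(0)(\hat\kappa_g-\kappa)/\delta_g=Z_g'(0)+o_P(1)$.

It remains to treat $(Z_{g_1}(0),Z_{g_2}'(0))$. By (5.2), the two variances tend to $\sigma^2\|G\|_2^2$ and $\sigma^2\|G'\|_2^2$. The covariance is a sum of at most $3mg_1$ terms of size $O(m^{-1}(g_1g_2)^{-1/2})$, so it is $O(\sqrt{g_1/g_2})\to0$. The coefficients of the $\varepsilon_i$ tend to zero uniformly and have bounded sum of squares, and $E|\varepsilon_1|^3$ is bounded. Lyapunov's theorem thus applies to every linear combination of the two coordinates. □

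### 5.4. Adaptive confidence sets: Proof of Theorem 3.2

From now on let $f\in\widetilde{\mathcal F}_s$. Put $p=s-\gamma+1$ and $h_*=(\log n/n)^{1/(2s+1)}$. The threshold $\tau_h$ decreases in $h$, and

$$h^p/\tau_h\asymp(h/h_*)^{s+1/2},\qquad\underline h_n\log n=o(h_*),\qquad h_*=O(\overline h_n).\tag{5.8}$$

**Lemma 5.5.** *On $A_n$ we have $\hat h\ge ch_*$. If $\|f\|_\infty\le M$, then also $\hat h\le C_Mh_*$ on $A_n$, for a constant $C_M$ depending on $M$.*

*Proof.* On $A_n$ we have $h\delta_h(1+|Z_h(0)|)=o(\tau_h)$. Hence (5.6), (5.4) and (3.1) give constants $c_1,c_2>0$ such that, for both subsamples,

$$c_1h^p-o(\tau_h)\le|\kappa|\,|\hat\theta_h-\theta|\le c_2h^p+o(\tau_h),\qquad h\in H_n.\tag{5.9}$$

Call $h\in H_n$ *safe* if $c_2h^p\le|\kappa|C_{\rm Lep}\tau_h/3$. A safe $h$ satisfies $|\hat\theta_{h,2}-\theta|\le C_{\rm Lep}\tau_h/2$ by (5.9). Every smaller grid point $g$ is then safe too, so

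$$|\hat\theta_{h,2}-\hat\theta_{g,2}|\le C_{\rm Lep}(\tau_h+\tau_g)/2\le C_{\rm Lep}\tau_g.$$

Thus $\hat h$ is at least as large as every safe bandwidth. By (5.8) and $|\kappa|\ge a$, there is a safe $g\asymp h_*$. This proves the lower bound.

For this $g$, rule (3.2) and the triangle inequality give $|\hat\theta_{\hat h,2}-\theta|\le2C_{\rm Lep}\tau_g$. Since $\tau_{\hat h}\le\tau_g\asymp h_*^p$, the left inequality in (5.9) yields $\hat h^p\le C|\kappa|h_*^p$. Finally, $|\kappa|\le C(1+M)$ by Lemma 5.1. □

*Coverage: Proof of (3.3).* Let $\pi_n(f,h)$ be the coverage probability of the rectangle formed with a fixed $h$ in place of $\hat h$. That rectangle depends only on $S_1$, whereas $\hat h$ depends only on $S_2$. The coverage probability of $C_n(\alpha)$ is therefore $E_f\,\pi_n(f,\hat h)$. By Lemma 5.5, it differs from $1-\alpha$ by at most

$$P_f(A_n^c)+\max\big\{|\pi_n(f,h)-(1-\alpha)|:\ h\in H_n,\ ch_*\le h\le C_Mh_*\big\}.$$

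It thus suffices to show that $\pi_n(f,h)\to1-\alpha$ along every sequence of pairs $(f,h)$ with $f\in\widetilde{\mathcal F}(M)$ and $h$ in this range.

Put $g_1=2^{-u_n}h$ and $g_2=2^{-v_n}h$. Both eventually belong to $H_n$ by (5.8), and $g_1/g_2\to0$. Since $s\ge\gamma+1$,

$$ng_2^{2s+1}\asymp(\log n)^{1-\frac{2s+1}{2\gamma+1}}\le(\log n)^{-\frac2{2\gamma+1}}\to0.$$

So Lemma 5.4 applies. Moreover, $\hat\sigma/\sigma\to1$ in probability by assumption, and $\hat\kappa_{h,1}/\kappa\to1$ in probability by Lemma 5.3. Hence $\pi_n(f,h)\to P(|N(0,1)|\le c_\alpha)^2=1-\alpha$. □

*Length: Proof of (3.4).* The event $A_n\cap\{\hat\sigma\le2\sigma\}$ has probability tending to one uniformly over $\widetilde{\mathcal F}(M)$. On it, Lemma 5.3 gives $|\hat\kappa_{\hat h,1}|\ge a/2$, and Lemma 5.5 gives $\hat h\ge ch_*$. By the choice of $u_n$ and $v_n$,

$$\hat w^{loc}<C\Big(\frac{\log n}{nh_*^{2\gamma-1}}\Big)^{1/2}=Ch_*^{s-\gamma+1},\qquad\hat w^{size}<C\Big(\frac{\log n}{nh_*^{2\gamma+1}}\Big)^{1/2}=Ch_*^{s-\gamma}.\qquad\square$$

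## Appendix A: The unbounded class

*Proof of Proposition 3.3.* Fix a member of $\widetilde{\mathcal F}_s$ with $s<\overline s$, and replace its kink size by $\kappa=n^{1/5}$. By (5.5) and $K'(0)=0$, this does not change $\psi_{h,f}(\theta)$ for $h\le2^{-k_0}$. The new function therefore lies in $\widetilde{\mathcal F}_s$. Its supremum norm is eventually below $n^{1/4}$, so Section 5 applies.

Choose $\eta>0$ with $\eta(s+1/2)<1/5$ and $\eta<1/(2s+1)-1/(2\overline s+1)$. Then $H_n$ contains a point of order $n^\eta h_*$, and by (5.8) this point is safe in the sense of the proof of Lemma 5.5. On $A_n$ we thus have $\hat h\ge cn^\eta h_*$. Consequently $g=\hat g_1$ lies in $H_n$ and satisfies $\tau_g=o(g^p)$. On $A_n\cap\{\hat\sigma\le2\sigma\}$, inequality (5.9) and Lemma 5.3 give

$$\kappa\,|\hat\theta_{g,1}-\theta|\ge c_1g^p/2,\qquad\kappa\,\hat w^{loc}\le Cg\delta_g=o(g^p).$$

The rectangle therefore misses $(\theta,\kappa)$ with probability tending to one. □

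The hypothesis of the proposition can be met. The function $I(s)=\int_0^1u^sG(u)\,du$ is analytic for $s>0$, and it is not identically zero by the Weierstrass approximation theorem. Pick $s\in[\underline s,\overline s)$ with $I(s)\neq0$. For small $\beta>0$, the function $r(x)=\beta(x-\theta)_+^s$ belongs to $\mathcal H^s(L)$, and the corresponding $f$ in (2.1) has $\psi_{h,f}(\theta)=\beta I(s)h^{s-\gamma}$ for $h\le2^{-k_0}$. Hence $f\in\widetilde{\mathcal F}_s$ whenever $b_1\le\beta|I(s)|\le b_2$.
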